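# Finite-Time Quasi-Local Stabilizability of Mixed Quantum States Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the known tests for asymptotic quasi-local stabilization of quantum states have a counterpart for stabilization in finite time, and show that for general mixed targets they do not. For three subsystems of a fixed, sufficiently large dimension, no algorithm decides whether a given state is reached exactly, from every input, by finitely many two-body maps that leave it invariant. All such maps are allowed. The result holds within a family of rank-deficient states that alternating projections stabilize at a uniform exponential rate, and the number of steps, when finite, has no computable bound. With more subsystems and larger neighborhoods, the problem is undecidable for states of rank two. In contrast, for pure states of three subsystems of equal dimension at least three, asymptotic and finite-time stabilizability by two-body maps are equivalent.

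## I. Introduction

A stabilizing protocol drives every initial state of a quantum system to a target, and leaves the target unchanged at each step. In discrete time such a protocol may terminate, with zero error after finitely many maps. This is impossible for continuous-time Markovian dynamics [2], so it is natural to ask which targets allow it when each map acts on only a few subsystems.

Ticozzi, Zuccato, Johnson and Viola [1] studied asymptotic stabilization under this constraint by alternating idempotent quantum channels. For pure and for full-rank targets, they reduced stabilizability to a test on the intersection of certain subspaces, and they left the characterization of finite-time stabilization open. Johnson, Ticozzi and Viola [2] then gave a necessary condition for pure targets and an asymptotically stabilizable state that violates it. They also gave a sufficient condition, which assumes a Lie-algebraic "unitary generation" property, and classes of finite-time stabilizable mixed states. Order-independent stabilization of pure states on tree-like networks was characterized in [3].

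In this work we show that no effective characterization covers all targets:

- For three subsystems of fixed dimension and two-body maps, finite-time stabilizability is undecidable. This remains true among states that three alternating projections stabilize at a uniform exponential rate (Theorem 1 and Corollary 1). Three is the least possible number, since with two subsystems and one-body maps the stabilizable states are the product states.
- In the same setting, with equal dimensions $d\ge3$, a *pure* state is finite-time stabilizable exactly when it passes the asymptotic test of [1] (Theorem 2).
- On a fixed larger system, whose neighborhoods each omit one subsystem, undecidability holds at rank two (Theorem 3).

Undecidability is known for several quantum reachability problems [4]–[7]. There the operations are listed in the input, as a finite set or, in [7], as finitely many unitaries with adjustable depolarizing noise. Rapid mixing of local Lindbladians has also been shown undecidable, for families of growing size [8], [9]. In our problem the system is fixed and the only input is a density matrix. The controller may use *every* local channel that preserves it. These channels form a convex set containing continuous groups of unitaries, and the main difficulty is to force them to follow a discrete computation.

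Several ingredients are borrowed. The group-theoretic encoding is Mihailova's [10], and free groups of unitaries are used as in [4], [7]. The target is built on a graph with unitary edge labels, as in [11]. The elementary control is the $\beta$-swap of quantum thermodynamics [12], and the cooling scheme of Section V adapts that of [2].

Section II collects definitions and tools. Section III constructs a subspace that can be emptied exactly when a word is trivial in a given group. Section IV embeds it in a tripartite stabilization problem, and Section V treats targets of rank one and two.

## II. Preliminary material

### A. Models and stability notions

Let $\mathcal H=\bigotimes_a\mathcal H_a$ be finite-dimensional, and let the *neighborhoods* $\mathcal N_j$ be given proper subsets of the subsystems. A completely positive trace-preserving (CPTP) map is *admissible* for a state $\rho$ if it acts on one neighborhood and fixes $\rho$. An idempotent CPTP map is a *CPTP projection*.

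**Definition 1** ([1], [2]). A state $\rho$ is *finite-time stabilizable* (FTS) in $T$ steps if there are admissible maps with $\mathcal E_T\circ\cdots\circ\mathcal E_1(\sigma)=\rho$ for all states $\sigma$. It is FTS if this holds for some $T$.

A vector $z$ is *vacant* for $\sigma$ if $\sigma z=0$. If $\mathcal E$ has Kraus operators $M_i$, then
$$\operatorname{supp}\mathcal E(\sigma)=\sum_iM_i\operatorname{supp}\sigma. \tag{1}$$
Equivalently, $z$ is vacant after the map if and only if all $M_i^\dagger z$ were vacant before it. When discussing a protocol, we follow the trajectory that starts from the maximally mixed state. A vector vacant on this trajectory is vacant on all others at the same time.

We call a complex number *rational* if it belongs to $\mathbb Q(i)$.

### B. Maps that fix a biased qubit

Throughout, $\tau\equiv\frac23|0\rangle\langle0|+\frac13|1\rangle\langle1|$. A *valve* is an isometry $J:\mathbb C^2\otimes Y\to\mathcal H$, and we write $J(b,y)\equiv J(|b\rangle\otimes y)$. Its *tail* is $J(0,Y)$ and its *head* is $J(1,Y)$. A CPTP map *respects* the valve if it fixes $J(\tau\otimes X)J^\dagger$ for all $X$.

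The first assertion below is a special case of the structure theory of fixed points [13], [14].

**Lemma 1.** If a map with Kraus operators $M_i$ respects $J$, then $M_iJ=J(k_i\otimes I)$, where the $k_i$ define a qubit channel fixing $\tau$. Either all $k_i$ are diagonal (the valve is *closed*), or the vectors $k_i|0\rangle$ span $\mathbb C^2$ (the valve is *open*).

*Proof.* By (1), each $J(\mathbb C^2\otimes y)$ is invariant under $M_i$. Each of the four blocks of $J^\dagger M_iJ$ thus has every $y$ as an eigenvector, and is a scalar. This gives the qubit channel $\Phi$.

If the valve is not open, $\Phi(|0\rangle\langle0|)$ is a pure state $|\phi\rangle\langle\phi|$. The inequality $\tau\ge\frac23|\phi\rangle\langle\phi|$ forces $\phi\propto|0\rangle$. Then $\Phi$ also fixes $|1\rangle\langle1|$, so the $k_i$ are diagonal. □

A map that respects a valve therefore has the following effects on the support.

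- **(S1)** A tail vector in the support stays in it.
- **(S2)** If the valve is closed, a head vector in the support stays in it.
- **(S3)** If the valve is open and $J(0,y)$ is in the support, then $J(1,y)$ is in the new support.

The *pulse* of a valve has Kraus operators $I-JJ^\dagger$ and $J(k\otimes I)J^\dagger$, with
$$k\in\{\,|0\rangle\langle1|,\ \ |1\rangle\langle0|/\sqrt2,\ \ |0\rangle\langle0|/\sqrt2\,\}.$$
It respects the valve. Taking adjoints gives three rules.

- **(P1)** If $J(0,y)$ was vacant, $J(1,y)$ becomes vacant.
- **(P2)** If $J(0,y)$ and $J(1,y)$ were both vacant, they remain so.
- **(P3)** Vacant vectors orthogonal to the valve remain vacant.

### C. The word problem as an orbit problem

Fix a finite group presentation with at least one relator that is nontrivial in the free group. By Świerczkowski's theorem [15], two rotations about perpendicular axes by an angle with rational cosine other than $0,\pm\frac12,\pm1$ generate a free group of rank two. Hence so do the matrices
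$$\tfrac15\begin{pmatrix}3+4i&0\\0&3-4i\end{pmatrix},\qquad\tfrac15\begin{pmatrix}3&4\\-4&3\end{pmatrix}.$$
This group contains free groups of every finite rank. We may thus identify the free group on our generators with a group of rational matrices in $SU(2)$. Let $G$ be the normal closure of the relators in this free group. By the Novikov–Boone theorem [16], the presentation can be chosen so that no algorithm decides whether a word lies in $G$.

Let $E\equiv\mathbb C^2\oplus\mathbb C^2$, and for $n\in SU(2)$ let $Z_n\equiv\{(x,nx):x\in\mathbb C^2\}$. Only the identity in $SU(2)$ has eigenvalue $1$, so
$$Z_n^\perp=Z_{-n},\qquad Z_n\cap Z_{n'}=0\quad(n\ne n'). \tag{2}$$

The *moves* $U_1,\dots,U_m$ are the unitaries $s\oplus s$ and $I\oplus r$ on $E$. Here $s$ ranges over the generators and their inverses, and $r$ over the relators and their inverses. They send $Z_{\pm n}$ to $Z_{\pm sns^{-1}}$ and to $Z_{\pm rn}$, respectively.

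Let $G_t$ be the finite set of $n$ such that $Z_n$ is obtained from $Z_I$ in at most $t$ moves. The union of the $G_t$ lies in $G$ and is closed under left multiplication by all conjugates of each $r$. Hence $\bigcup_tG_t=G$.

## III. A network of valves

### A. Construction

We use a graph whose edges have colors $1,2,3$. Each vertex $v$ carries a copy $v\otimes E$ of $E$, also denoted by $v$. Let $V$ be the orthogonal sum of these spaces. A *wide valve* $v\to v'$ with twist $U$ is given by $J(0,x)=v\otimes x$ and $J(1,x)=v'\otimes Ux$.

The vertices are:

- a *ring* $a_i,b_i,b_i',a_i'$, with $i\in\mathbb Z_m$;
- a *queue* $q_1,\dots,q_L$, with $L=4m+3$;
- four more vertices $e,f,g,h$.

The following edges carry wide valves. The valve $a_i\to b_i$ has twist $U_i$, and all others have twist $I$.

| Color | Wide valves |
|---|---|
| 1 | $a_i\to b_i$; $\ b_i'\to a_i'$; $\ q_k\to q_{k+1}$ for even $k$ |
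| 2 | $b_i\to a_i'$; $\ a_i\to b_i'$; $\ q_k\to q_{k+1}$ for odd $k<L$; $\ q_L\to e$ |
| 3 | $a_i'\to a_{i+1}$; $\ e\to b_1'$; $\ b_2'\to f$; $\ h\to q_1$ |

The remaining valves depend on a parameter $u\in SU(2)$. Define the *cells*
$$e^\pm\equiv e\otimes Z_{\pm I},\qquad v^\pm\equiv v\otimes Z_{\pm u}\quad(v=f,g,h).$$
We identify $\mathbb C^2$ with $Z_n$ by the isometry $x\mapsto\frac{1+i}2(x,nx)$. There are two more edges and four more valves.

- The edge $fg$, of color 1, carries the *filter*. This is a single valve with tail $f^+\oplus g^-$ and head $g^+\oplus f^-$. It pairs $f^+$ with $g^+$, and $g^-$ with $f^-$.
- The edge $gh$, of color 2, carries two separate valves, $g^+\to h^+$ and $h^-\to g^-$.
- The vertex $h$ carries a valve $h^+\to h^-$ of color 1.

The graph is simple, triangle-free and properly edge-colored. Valves of the same color have orthogonal ranges.

The cell $e^+$ will be the only place from which population can be removed. A vacancy created there can circle the ring and undergo any sequence of moves. The filter is designed to stop it unless it arrives exactly as $Z_u$.

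### B. An obstruction to emptying the network

Suppose $V\subseteq\mathcal H$. Call a CPTP map $\mathcal E$ on $\mathcal H$ *compatible* if there is a possibly empty set of valves of one color such that:

1. $\mathcal E$ respects each valve in the set;
2. $z\in\operatorname{supp}\mathcal E(|z\rangle\langle z|)$ for every $z\in V$ orthogonal to these valves and to $e^+$.

**Proposition 1.** If $u\notin G_T$, then $V$ is not vacant after any $T$ compatible maps.

*Proof.* Let $S_t$ be the support at time $t$, so that $S_0=\mathcal H$. Put $R\equiv g\oplus h\oplus q_1\oplus\cdots\oplus q_L\oplus e^-$. We prove by induction that for $t\le T$:

- (a) $S_t\supseteq R$.
- (b) For each ring vertex $v$ there is $n\in G_t$ with $S_t\supseteq v\otimes Z_{-n}$.
- (c) The orthogonal projection of $S_t\cap f$ to $f^+$ is surjective.

Consider a step from $t$ to $t+1$, with its set of valves. Vectors of $S_t\cap V$ orthogonal to these valves and to $e^+$ stay in the support. It therefore suffices to examine the valves in the set.

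*Valves other than the filter.* By (S1) and (S2), only the head of an open valve needs attention, and there we use (S3).

- A head vector in $R$ has its tail partner in $R$, so (a) persists.
- If the head is a ring vertex, the tail is a ring vertex or $e$. The support contains some $Z_{-n}$ at the tail, with $n\in G_t$, by (b) or because $e^-=e\otimes Z_{-I}$. The head receives its image under the twist, so (b) persists.
- If the head is $f$, it receives $Z_{-n}$ for some $n\in G_t$. Since $n\ne u$, (2) shows that no nonzero vector of $Z_u$ is orthogonal to $Z_{-n}$. This gives (c).

*The filter, closed.* Both cells of $g$ stay in the support. A Kraus operator with $k_i=\operatorname{diag}(\alpha_i,\beta_i)$ multiplies $f^+$ by $\alpha_i$ and $f^-$ by $\beta_i$. Some $\alpha_i$ is nonzero, so (c) persists.

*The filter, open.* Since $g^-\subseteq S_t$, we have $g^-\oplus f^-\subseteq S_{t+1}$. Given $x\in f^+$, use (c) to choose $x'\in f^-$ with $x+x'\in S_t$. Each $M_ix'$ lies in $g^-\oplus f^-$, and hence
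$$M_ix=M_i(x+x')-M_ix'\in S_{t+1}.$$
As $i$ and $x$ vary, these vectors span $f^+\oplus g^+$. Thus $S_{t+1}\supseteq f\oplus g$, which gives (a) and (c). □

### C. Emptying the network

A *drain* is an operation that makes $e^+$ vacant and keeps vacant every vacant vector of $V$ orthogonal to $e^+$.

**Proposition 2.** Suppose that a drain is available, together with a pulse for each valve that obeys (P1)–(P3) on $V$. If $u\in G$, a finite sequence of these operations makes $V$ vacant.

*Proof.* A directed walk can cross each square of the ring with or without its twist. So there is a walk from $e$ to $f$, through the ring, whose twists carry $Z_I$ to $Z_u$.

*Step 1: the queue.* Drain, pulse the valves of the walk in order, and pulse the filter. By (P1), this routine makes $g^+$ vacant. By (P3), it preserves vacancies in $h$ and in the queue.

Any routine with these two properties lets us empty $h$. Run it, pulse $g^+\to h^+$ and $h^+\to h^-$, run it again, and pulse $g^+\to h^+$. Pulsing along $h\to q_1\to\cdots\to q_k$ then empties $q_k$.

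Do this for $k=L,\dots,1$. Then empty $h$ once more and pulse $h^-\to g^-$. The queue and $g^-$ are now vacant.

*Step 2: the ring.* Order $e$, $f$ and the ring vertices by decreasing directed distance from $e$. There are $4m+2<L$ of them. For the $k$-th one, pulse the valves from $q_{L+1-k}$ to $e$, and then those of a shortest path from $e$ to that vertex. The path avoids all vertices treated earlier. At the end, the space
$$A\equiv e\oplus(\text{ring})\oplus f\oplus g^-$$
is vacant.

*Step 3: the rest.* Pulse the filter. By (P1), $g^+$ becomes vacant. By (P2) and (P3), $A\ominus f^+$ stays vacant.

Now pulse the valves of the walk in reverse order. Suppose that $A\ominus(v'\otimes UZ)$ is vacant before the pulse of a valve $v\to v'$ with twist $U$. By (P1)–(P3), $A\ominus(v\otimes Z)$ is vacant after it. We therefore end with $A\ominus e^+$ vacant, and a drain restores all of $A$.

This second routine has the two properties used in Step 1, and it also leaves $A$ vacant. Use it to empty the queue and $h$ as before. The additional valves involved are orthogonal to $A$. A last run empties $g^+$, and with it all of $V$. □

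## IV. Stabilization by two-body maps

We now take three subsystems and the neighborhoods $\mathcal N_j=(j+1,j+2)$, with indices modulo 3. Valves of color $j$ will be operated from $\mathcal N_j$.

### A. The target states

Let $\ell_j(v)$ be the edge of color $j$ at $v$, or $\{v\}$ if there is none. Let $W_1$ and $W_2$ have orthonormal bases indexed by the values of $\ell_1$ and $\ell_2$. Let $W_3$ be the corresponding space for $\ell_3$, tensored with $E$. Add unused levels so that all three have the same dimension $w$, and embed $V$ by
$$v\otimes x\longmapsto|\ell_1(v)\rangle\otimes|\ell_2(v)\rangle\otimes\big(|\ell_3(v)\rangle\otimes x\big).$$

Let $V_j\subseteq W_{j+1}\otimes W_{j+2}$ be the smallest subspace with $V\subseteq W_j\otimes V_j$. It is spanned by product basis vectors. Any two labels of a vertex determine it, because the graph is simple. Three labels that meet pairwise have a common vertex, because the graph is triangle-free. Hence
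$$V=\bigcap_jW_j\otimes V_j. \tag{3}$$

A valve of color $j=1,2$ keeps subsystem $j$ in a fixed basis state. A valve of color 3 is wide and untwisted, so subsystem 3 merely carries $x$. In either case the valve comes from a *local valve* $\tilde J$ with range in $V_j$. Likewise, $e^+=|\ell_1(e)\rangle\otimes D$ with $D\subseteq V_1$.

Put $V_1'\equiv V_1\ominus D$, and $V_j'\equiv V_j$ for $j=2,3$. The local valves of color $j$ have mutually orthogonal ranges in $V_j'$. Let $\Pi_j$ project onto the remainder of $V_j'$, and define
$$\Theta_j(X)\equiv\Pi_jX\Pi_j+\sum_{\tilde J\text{ of color }j}\tilde J\big(\tau\otimes\operatorname{Tr}_{\mathbb C^2}(\tilde J^\dagger X\tilde J)\big)\tilde J^\dagger.$$
This map is completely positive and idempotent, and it preserves the trace on $V_j'$.

The subsystem spaces, of dimension $d=1+w+w^2+w^3$, are
$$\mathcal H_j\equiv\mathbb C|0\rangle\oplus W_j\oplus M_j\oplus C_j,\qquad M_j\cong W_{j+1}\otimes W_{j+2},\quad C_{j+2}\cong W_{j+2}\otimes M_j.$$
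We call the four summands the *types* $0,W,M,C$. A *pattern* specifies the types of all three subsystems.

Let $\alpha_j$ be the normalized Choi state of $\Theta_j$, with $M_j$ as the reference system. Let $F_j$ be the unitary involution on $\mathcal N_{j+1}$ that exchanges $W_{j+2}\otimes M_j$ with $C_{j+2}\otimes|0\rangle$, basis vector by basis vector, and is the identity elsewhere. Then
$$\alpha_j'\equiv F_j\alpha_jF_j=|0\rangle\langle0|_j\otimes\kappa_j$$
for a state $\kappa_j$ on $W_{j+1}\otimes C_{j+2}$. With $\alpha_0\equiv|000\rangle\langle000|$, the target is
$$\rho_u\equiv\frac17\Big(\alpha_0+\sum_{j=1}^3(\alpha_j+\alpha_j')\Big). \tag{4}$$
Its entries are polynomials in those of $u$ and $\bar u$, with rational coefficients. Its support is orthogonal to $V$.

On each ordered pair $\mathcal N_j$, the seven components of (4) have the seven distinct types
$$00,\quad 0W,\quad WW,\quad WM,\quad MW,\quad WC,\quad C0.$$
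We call these pair types *legal*. The patterns with three legal pairs are $000$, $WWW$, and the cyclic shifts of $MWW$ and $0WC$.

### B. Convergence of alternating projections

Let $\mathcal P_j$ measure the pair type on $\mathcal N_j$ and, within $WW$, measure membership in $V_j'$. It then acts as follows.

- On $V_j'$, it applies $\Theta_j$.
- On $WM$ and $C0$, it applies $F_{j-1}$ with probability $\frac12$.
- On $MW$ and $0W$, it does nothing.
- In all other cases, it replaces the pair by $\frac12(|00\rangle\langle00|+\kappa_j)$.

By inspection of the seven components, $\mathcal P_j$ is admissible. It fixes its own outputs, so it is a CPTP projection. Write $\Lambda\equiv\mathcal P_3\mathcal P_2\mathcal P_1$.

**Proposition 3.** There are $c<\infty$ and $\lambda<1$ such that $\|\Lambda^n(\sigma)-\rho_u\|_1\le c\lambda^n$ for all $n$, all states $\sigma$ and all $u\in SU(2)$.

*Proof.* After one cycle, the state is block diagonal in the patterns. We first show that $000$ is reached with positive probability.

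Suppose a trajectory stays entirely in $WWW$. Whenever $\mathcal P_j$ is applied, the support must then lie in $W_j\otimes V_j'$. On this space the identity is a linear combination of Kraus operators of $\Theta_j$. By (1), the supports increase to a subspace $S\ne0$. By (3), $S\subseteq V\ominus e^+$. Moreover, $S$ is invariant under the operators $J(|b\rangle\langle b'|\otimes I)J^\dagger$ of all valves.

The space $V\ominus S$ is then invariant too, and it contains $e^+$. It therefore contains both $Z_I$ and $Z_r$ at some ring vertex, for a relator $r\ne I$. By (2), it contains that whole vertex. Following the wide valves in either direction, and then the filter, we find that it contains all of $V$. This contradicts $S\ne0$.

So a pattern other than $WWW$ is reached. From there, follow these outcomes, each of which has positive probability:

- $WM$ becomes $C0$;
- $WC$ and illegal pairs become $00$;
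- $WW$ stays or becomes $00$, whichever is possible;
- all other pairs stay.

Every change increases the number of zeros. Only $000$ and $WWW$ can last a full cycle unchanged, so $000$ is reached.

Let $p_n(\sigma,u)$ be the weight of $000$ in $\Lambda^n(\sigma)$. It is continuous, and $p_{n+1}\ge p_n/8$ for $n\ge1$. The open sets $\{p_n>0\}$ thus increase and cover the compact set of pairs $(\sigma,u)$. Hence there are $n_0$ and $\varepsilon>0$ with $\Lambda^{n_0}(\sigma)\ge\varepsilon\alpha_0$ for all $\sigma,u$.

The map $\Lambda^{n_0}-\varepsilon\alpha_0\operatorname{Tr}$ is positive and scales the trace by $1-\varepsilon$. It follows that $\Lambda^{n_0}$ contracts the trace distance between states by the factor $1-\varepsilon$. □

### C. Finite-time stabilization

**Theorem 1 (FTS encodes the word problem).** The state $\rho_u$ is FTS by two-body maps if and only if $u\in G$. If it is FTS in $T$ steps, then $u\in G_T$.

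*Proof. Necessity.* Let $\Phi\otimes\mathcal I$ be admissible, with $\Phi$ acting on $\mathcal N_j$. Compress subsystem $j$ to $M_j$ in the invariance equation. This shows that $\alpha_j$ is fixed, that is, $\Phi\circ\Theta_j=\Theta_j$.

Hence $\Phi\otimes\mathcal I$ respects all valves of color $j$. It also fixes every pure state in $V$ orthogonal to them and to $e^+$. So every admissible map is compatible. Since $V$ is vacant for $\rho_u$, Proposition 1 gives $u\in G_T$.

*Sufficiency.* Let $u\in G$. To *reset* a subspace of a pair means to measure its projector and prepare $|00\rangle$ if the outcome is positive. This is admissible when the subspace is orthogonal to the support of the reduced target. We proceed in four stages.

1. *Remove the pattern $WWW$.* Reset $(W_{j+1}\otimes W_{j+2})\ominus V_j$ for each $j$. These three projectors commute, so by (3) the complement of $V$ in $WWW$ becomes vacant. The pulses of the local valves are admissible and act on $V$ as the pulses of the network. The reset of $D$ is a drain. All these maps keep the complement of $V$ in $WWW$ vacant. Now apply Proposition 2.

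2. *Remove the patterns with an illegal pair.* Measure all types, and then reset the illegal pair types in two sweeps over the neighborhoods. A pattern with an illegal pair has at least two zeros after the first sweep. A pattern with exactly two zeros has an illegal pair, so the second sweep turns it into $000$.

3. *Correct the state within each pattern.* For each $j$, replace the pair $\mathcal N_j$ by $\kappa_j$ if its type is $WC$, apply $F_j$, and repeat the replacement. These maps are admissible. Every input has now become a mixture of the seven components of (4).

4. *Equalize the weights.* The unitary $F_j$ exchanges $\alpha_j$ and $\alpha_j'$. A measure-and-prepare map on $\mathcal N_j$ exchanges $\alpha_j'$ and $\alpha_0$. These transpositions connect the seven components, and each may be applied with any probability.

   We use induction, in the manner of shuffling by lazy swaps [17]. Suppose the weights on a connected set of $k$ components can be equalized. Equalize them, and exchange one of them with a new adjacent component with probability $k/(k+1)$. The new component now has the mean of the $k+1$ weights. Equalizing the first $k$ again completes the induction step.

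The output is $\rho_u$ for every input. □

**Corollary 1.** There is a fixed $d$ such that, for three $d$-level systems with two-body neighborhoods:

1. No algorithm decides whether a rational density matrix is FTS, even when it is promised to be one of the states (4).
2. No computable function of the bit length of a rational FTS state bounds the number of steps it needs.
3. The set of FTS states is not semialgebraic. In particular, it is not described by finitely many rank conditions on matrices that depend polynomially on the state.

*Proof.* Choose a presentation with undecidable word problem. The matrix $\rho_u$ is computable from the word $u$, which gives the first claim. A computable bound $T$ would reduce the word problem to membership in the finite, computable set $G_T$. Finally, the preimage of the FTS states under the polynomial map $u\mapsto\rho_u$ is $G$. This set is countably infinite, whereas a countable semialgebraic set is finite. □

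## V. Targets of low rank

### A. Cooling with unitary control

For a target $\rho$, let $P_j$ and $Q_j$ be the support and the kernel of its reduced state on $\mathcal N_j$. Put
$$K\equiv\bigcap_jP_j\otimes\mathcal H_{\overline{\mathcal N}_j}.$$
Let $\mathfrak g$ be the complex Lie algebra generated by the spaces $\mathcal B(Q_j)\otimes I$. It is closed under adjoints and annihilates $K$.

**Lemma 2.** Suppose $\mathfrak g$ contains $|\xi_1\rangle\langle\eta|$ and $|\xi_2\rangle\langle\eta|$, with $\xi_1,\xi_2,\eta$ orthonormal. Then there is a $\mathfrak g$-invariant subspace $\mathcal W\subseteq K^\perp$ with $\eta\in\mathcal W$ and $\mathfrak{sl}(\mathcal W)\subseteq\mathfrak g$.

*Proof.* The two operators and their adjoints generate $\mathfrak{sl}_3$. Take a maximal $\mathcal W$ containing the three vectors and satisfying $\mathfrak{sl}(\mathcal W)\subseteq\mathfrak g$.

As $\dim\mathcal W\ge3$, the block $\operatorname{Hom}(\mathcal W,\mathcal W^\perp)$ is a full isotypic component of $\mathcal B(\mathcal H)$ under the adjoint action of $\mathfrak{sl}(\mathcal W)$. So $\mathfrak g$ contains this block of each of its elements. These blocks form $\operatorname{Hom}(\mathcal W,\mathcal W')$ for some $\mathcal W'\subseteq\mathcal W^\perp$. Together with their adjoints and $\mathfrak{sl}(\mathcal W)$, they generate $\mathfrak{sl}(\mathcal W\oplus\mathcal W')$. By maximality, $\mathcal W'=0$. □

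To produce rank-one elements, suppose $Q_1\subseteq\mathcal H_2\otimes\mathcal H_3$ and $Q_2\subseteq\mathcal H_1\otimes\mathcal H_3$. Take $b\otimes z'\in Q_1$, $a\otimes z\in Q_2$ and $x\in Q_1\cap(\mathcal H_2\otimes z^\perp)$. Then
$$\big[\,|x\rangle\langle b,z'|\otimes I_1,\ |a,z\rangle\langle a,z|\otimes I_2\,\big]=\langle z'|z\rangle\,|a,x\rangle\langle a,b,z|. \tag{5}$$

**Lemma 3.** Suppose $\mathfrak{sl}(K^\perp)\subseteq\mathfrak g$, and let $\psi\in\operatorname{supp}\rho$ be a unit vector. Let $O:P_1\to Q_1$ be an isometry, extended by zero and tensored with the identity, whose range is vacant. Then finitely many admissible maps make $K^\perp$ vacant while preserving all vacancies in $K\ominus\mathbb C\psi$.

*Proof.* The neighborhood unitaries equal to the identity on $P_j$ are admissible and form a connected Lie group. The finite products of elements of these groups form the connected Lie group of the generated Lie algebra. It contains $SU(K^\perp)$.

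The support lies in $K\oplus S$, where $S=K^\perp\ominus\operatorname{ran}O$. Rotate a unit vector $s\in S$ to $O\psi$, fixing $K$ and $S\ominus\mathbb Cs$. Then apply the admissible map with Kraus operators
$$I-OO^\dagger,\qquad O^\dagger. \tag{6}$$
The support now lies in $K\oplus(S\ominus\mathbb Cs)$. If $v\in K\ominus\mathbb C\psi$ was vacant, both $v$ and $Ov$ were vacant just before (6), so $v$ remains vacant. Repeat until $S=0$. □

### B. Pure tripartite states

**Theorem 2 (FTS pure states).** Let $d\ge3$. A pure state $\psi$ of three $d$-level systems is FTS by two-body maps if and only if $K=\mathbb C\psi$. This is the condition for asymptotic stabilizability in [1, Theorem 8].

*Proof.* Admissible maps fix every state supported on $K$ [1], which gives necessity. For sufficiency, first suppose that some subsystem has a pure reduced state. Then we prepare that subsystem and the complementary pair separately. Assume from now on that no subsystem is pure, and note that $\dim P_j\le d$.

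*Rank-one elements.* Fix $j\in\{1,2\}$. Consider the vectors $z\in\mathcal H_3$ for which $Q_j$ contains a nonzero product vector with last factor $z$. Since $\dim P_j\le d$, they include all nonzero solutions of one homogeneous determinantal equation. They thus meet every two-dimensional subspace, and span a subspace of dimension at least $d-1$.

As $d\ge3$, the spans for $j=1$ and $j=2$ are not orthogonal. We can therefore choose $\langle z'|z\rangle\ne0$ in (5). The vector $x$ ranges over a space of dimension at least $d(d-1)-d\ge2$. Lemma 2 gives an invariant subspace $\mathcal W\ne0$.

*Irreducibility.* The projector onto $\mathcal W$ commutes with $\mathcal B(Q_j)\otimes I$. So there are subspaces $E_j\subseteq\mathcal H_j$ with $Q_j\otimes E_j\subseteq\mathcal W$ and $Q_j\otimes E_j^\perp\perp\mathcal W$. In particular,
$$Q_1\otimes E_1\perp Q_2\otimes E_2^\perp,\qquad Q_1\otimes E_1^\perp\perp Q_2\otimes E_2. \tag{7}$$

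Let $X\subseteq\mathcal H_3$ be spanned by the partial inner products of vectors of $Q_2$ with vectors of $E_1$. Define $X'$ in the same way from $Q_1$ and $E_2$. By these definitions and (7),
$$P_1\supseteq(E_2^\perp\otimes X)\oplus(E_2\otimes X'^\perp),\qquad P_2\supseteq(E_1\otimes X^\perp)\oplus(E_1^\perp\otimes X').$$
With $k\equiv\dim E_1+\dim E_2$, adding dimensions gives
$$dk+(d-k)(\dim X+\dim X')\le2d.$$

Suppose $0<k\le d$, so that $k\le2$.

- If $k=2$, then $X=X'=0$. One of $P_1,P_2$ is then a line tensored with $\mathcal H_3$, so a subsystem is pure.
- If $k=1$, assume by symmetry that $E_2=0$. If $X\ne0$, then $P_1=\mathcal H_2\otimes X$ with $X$ a line. If $X=0$, then $P_2=E_1\otimes\mathcal H_3$. Again a subsystem is pure.

Both cases are excluded. Since (7) is unchanged when $E_1,E_2$ are replaced by their complements, $d\le k<2d$ is excluded too. So $E_1$ and $E_2$ are both zero or both full, and the same holds for each pair of subsystems. The spaces $Q_j\otimes\mathcal H_j$ span $K^\perp$ and $\mathcal W\ne0$, so $\mathcal W=K^\perp$.

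*Cooling.* Since $\dim Q_1\ge\dim P_1$, an isometry $O$ exists. One application of (6) makes its range vacant. Lemma 3 then leaves the state in $K=\mathbb C\psi$. □

### C. States of rank two

**Theorem 3 (Undecidability at rank two).** There is a fixed multipartite system, with neighborhoods that each omit one subsystem, for which it is undecidable whether a rational state of rank two is FTS.

*Proof.* Add to the network an *exit valve*, with head $e^+$ and a new copy of $\mathbb C^2$ as its tail. Number all valves $j=1,\dots,n$. Let $R_j$ be the part of $V$ orthogonal to valve $j$. Enlarge that valve by adding $R_j$ to its tail and a new copy of $R_j$ to its head.

This gives valves $J_j:\mathbb C^2\otimes Y_j\to\mathcal H_B$ whose ranges intersect in $V$. Here $\mathcal H_B$ is the sum of $V$, the new spaces, and a spare space $X$ of dimension $4(1+\dim Y_1)$.

The subsystems are $B$ and $n$ *leaves* $A_j\equiv\mathbb C|0\rangle\oplus Y_j$. The neighborhood $\mathcal N_j$ omits $A_j$. We identify $V$ with $V\otimes|0\cdots0\rangle$. With $y$ running over a rational orthonormal basis of $Y_j$, put
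$$\phi_{j,b}\equiv\sum_yJ_j(b,y)\otimes|y\rangle_{A_j}\otimes|0\cdots0\rangle,\qquad\psi_b\equiv\sum_j\phi_{j,b}.$$
The target is $\rho\propto2|\psi_0\rangle\langle\psi_0|+|\psi_1\rangle\langle\psi_1|$. It is rational when $u$ is. We show that it is FTS if and only if $u\in G$.

*Necessity.* Across the cut between $\mathcal N_j$ and $A_j$, we have
$$\psi_b=(\bar J_j\otimes I)(|b\rangle\otimes\Omega_j),$$
with $\Omega_j\in A_j\otimes A_j$ of full Schmidt rank. The valve $\bar J_j$ extends $J_j$ by one more tail and head vector, proportional to $\sum_{k\ne j}\phi_{k,b}$ for $b=0,1$.

Thus $P_j=\operatorname{ran}\bar J_j$, and a map on $\mathcal N_j$ is admissible exactly when it respects $\bar J_j$. Since $R_j$ lies in the tail, (S1) shows that such a map is compatible. Proposition 1 gives necessity.

*The space $K$.* Decompose a vector of $K$ by the number of leaves not in $|0\rangle$. Each component is again in $K$.

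- Components with two or more such leaves vanish, since some neighborhood contains any given two.
- The component with none lies in $V$.
- Write the component with one as $\sum_k\xi_k$, according to the leaf. For each $j$, the sum $\sum_{k\ne j}\xi_k$ is a combination of the two vectors $\sum_{k\ne j}\phi_{k,b}$. As $n\ge3$, the coefficients do not depend on $j$.

Hence $K=V\oplus\operatorname{span}(\psi_0,\psi_1)$.

*Sufficiency.* Each $Q_j$ contains all vectors in which $B$ lies in $X$. Apply (5) to such vectors, with $\mathcal H_1=A_1$, $\mathcal H_2=A_2$ and $z=z'$. Lemma 2 gives an invariant $\mathcal W$ containing $a\otimes b\otimes z$. Applying $\mathcal B(Q_1)$ and then $\mathcal B(Q_2)$ shows that $\mathcal W\supseteq X\otimes\bigotimes_jA_j$. Applying each $\mathcal B(Q_j)$ then gives $\mathcal W=K^\perp$.

Choose isometries $O,O':P_1\to X\otimes|0\cdots0\rangle$ with orthogonal ranges. The admissible map with Kraus operators $I-OO^\dagger$ and $O'O^\dagger$ empties the range of $O$ and preserves vacancies in $V$. By Lemma 3, we can therefore empty $K^\perp$ at any time without losing a vacancy in $V$.

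Do so before each pulse of $\bar J_j$. The new copy of $R_j$ lies in $K^\perp$ and is then vacant. So (P2) for the enlarged valve gives (P3) on $V$ for the original one. The tail of the exit valve is also vacant, so its pulse is a drain.

If $u\in G$, Proposition 2 now empties $V$. Empty $K^\perp$ once more, leaving a state supported on $\operatorname{span}(\psi_0,\psi_1)$. Replacing the qubit of $\bar J_1$ by $\tau$ produces $\rho$. □

## VI. Conclusions

The linear-algebraic tests available for asymptotic stabilization have no effective finite-time counterpart valid for all mixed states. The obstruction appears with three subsystems and two-body maps, and it persists under a uniform bound on the convergence rate of alternating projections. For three subsystems of equal dimension $d\ge3$, it disappears when the target is pure.

The local dimension in our construction is large, and we have not tried to reduce it. The argument relies on a subspace that satisfies every local support constraint while being orthogonal to the target. No such subspace exists for a full-rank target or for an asymptotically stabilizable pure one. Our results therefore leave open the decidability of finite-time stabilization for full-rank states, for pure states of many subsystems, and for systems with only two neighborhoods.
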